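\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=purple,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Avg}{\mathsf{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Solve}{\operatorname{Solve}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Accelerated Newton Proximal Extragradient Method\\ under a Small Fixed Relative Gradient Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

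\begin{document}
\maketitle

\begin{abstract}
The Accelerated Newton Proximal Extragradient (A-NPE) method minimizes a convex function with Lipschitz Hessian in $\tilde O(\epsilon^{-2/7})$ oracle calls, and it tolerates errors in the Hessian. We study what remains of this rate when each gradient also has an adversarial error, of norm at most $\alpha$ times the norm of the gradient, where $\alpha$ does not decrease with $\epsilon$. For every $\tau\in(0,1/5]$ we give a constant $\alpha_0(\tau)>0$ and a deterministic recursive method that needs $\tilde O\big((\delta/\epsilon)^{1/2+\tau}+\epsilon^{-2/7-\tau}\big)$ oracle calls whenever $\alpha\le\alpha_0(\tau)$. Here $\delta$ bounds the Hessian error, and $\alpha_0(\tau)$ depends on no parameter of the problem. The method rests on a notion of approximate proximal solution that an accelerated loop reproduces at a larger stepsize with the same tolerance. We also prove that some loss in the exponent is necessary. For every fixed $\alpha\in(0,1)$, in high dimension and without function values, any deterministic method needs $\Omega(\epsilon^{-2/7-c\alpha^2})$ calls, even with exact Hessians. Thus the optimal exponent for deterministic methods tends to $2/7$ as $\alpha\to0$, and it is larger than $2/7$ for every $\alpha\in(0,1)$. The upper bound extends to composite problems and to first-order and higher-order methods.
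\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with the convex problem
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\ f(x):=g(x)+h(x),
\end{equation}
in which $g$ has a Lipschitz continuous Hessian and is reached through inexact oracles, while $h$ is known, Lipschitz continuous and possibly nonsmooth.

With exact oracles, the complexity of \eqref{eq:main} is well understood. Nesterov and Polyak \cite{NP} obtained $O(\epsilon^{-1/2})$ by cubic regularization, and Nesterov \cite{Nes} accelerated this to $O(\epsilon^{-1/3})$. The A-NPE method of Monteiro and Svaiter \cite{MS} needs $\tilde O(\epsilon^{-2/7})$ calls. Arjevani et al.\ \cite{ASS} showed that the exponent $2/7$ is optimal, and the logarithmic factor was removed in \cite{CHJJS,KG}.

Much work has gone into weakening the Hessian oracle. Ghadimi et al.\ \cite{GLZ} accelerated cubic regularization with inexact Hessians. Huang, Jiang and Jiang \cite{HJJ}, whose paper is our starting point, showed that A-NPE keeps its near-optimal rate if the Hessian error is adjusted to the stepsize. Chen et al.\ \cite{AINE} then proved the optimal bound $O((\delta/\epsilon)^{1/2}+\epsilon^{-2/7})$ for a fixed Hessian error $\delta$, and Zhang et al.\ \cite{lazy} determined, up to logarithms, the cost of evaluating Hessians only occasionally. These results use exact gradients. Inexact gradients were treated in \cite{Aga1,Aga2,Aga3}, under errors that are bounded in absolute terms or are unbiased with bounded variance.

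A different and very common guarantee is a \emph{relative} error bound. For $h=0$ it reads
\begin{equation}\label{eq:rel}
\|G(x)-\nabla g(x)\|\le\alpha\|\nabla g(x)\|.
\end{equation}
Rounding to a fixed number of significant digits gives \eqref{eq:rel}, and the norm test for sample sizes aims at it \cite{BCNW}. Methods without acceleration are known to cope with a constant $\alpha$ \cite{Pol,Car,dKGT}; see \cite{BCS} for a recent survey of inexact oracles. Acceleration is more fragile, because momentum accumulates errors \cite{DGN}. Even for first-order methods, the accelerated guarantees that we know \cite{Gan,VGDS,Kor} ask $\alpha$ to shrink polynomially with the condition number $\kappa$. For instance, Kornilov et al.\ \cite{Kor} allow $\alpha$ of order $\kappa^{-1/2}$. The difficulty is visible in A-NPE. Its analysis bounds $\sum_k a_k^2\|v_k\|^2$, where the $v_k$ are gradients and the $a_k$ are weights, whereas the errors enter through $\alpha\sum_k a_k\|v_k\|$. Over $N$ iterations this argument needs $\alpha=O(N^{-1/2})$. We know of no earlier second-order method that improves on the exponent $1/2$ under \eqref{eq:rel} with a fixed $\alpha$.

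In this paper we show that a small fixed $\alpha$ is compatible with almost all of the acceleration, and that no fixed $\alpha>0$ is compatible with all of it. Let $L_2$ be the Lipschitz constant of the Hessian and let $R$ bound the initial distance to a minimizer.

\emph{Upper bound.} For each $\tau\in(0,1/5]$ there is $\alpha_0(\tau)>0$ with the following property. If $\alpha\le\alpha_0(\tau)$, then a recursive A-NPE (RA-NPE) method finds an $\epsilon$-optimal point with
\[
O_\tau\Big(1+(\delta R^2/\epsilon)^{1/2+\tau}+(L_2R^3/\epsilon)^{2/7+\tau}\Big)
\]
Hessians, and with a logarithmic factor more gradients (Theorem~\ref{thm:upper}). One may take $\log(1/\alpha_0)=O(\tau^{-1}\log\tau^{-1})$. Hence the number of significant bits needed in the gradient does not depend on $\epsilon$. The same method gives the exponent $1/2+\tau$ for first-order oracles, and $2/(3m+1)+\tau$ for oracles of order $m$, again for a sufficiently small fixed $\alpha$ (Section~\ref{sec:other}).

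\emph{Lower bound.} For every $\alpha\in(0,1)$ and all large $N$, a deterministic method that receives $N$ gradients satisfying \eqref{eq:rel} and $N$ exact Hessians, but no function values, has worst-case error $\Omega(L_2R^3N^{-7/2+c\alpha^2})$ in a dimension of order $N$ (Theorem~\ref{thm:lower}).

The method runs an accelerated loop only for a number of steps that depends on $\alpha$, and uses it to solve one proximal subproblem with a larger stepsize. This is repeated recursively. The number of levels grows as $\epsilon\to0$, so the tolerance must not deteriorate from one level to the next, not even by a constant factor. We achieve this by measuring the error in the proximal equation and the error in the gradient in one quadratic expression. The variation of the gradient errors disturbs the accelerated loop, but averaging reduces the squared gradient error by exactly the same amount (Proposition~\ref{prop:closure}).

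Several ingredients are borrowed. Approximate solutions with relative tolerances come from \cite{SS,MS}. The accelerated loop is of the type used for strongly convex problems in \cite{BTB}, and accelerating through inexact proximal steps follows \cite{MS,LMH}. Fixing the stepsizes in advance and letting the inner work vary is an idea of \cite{KG}. Self-similar recursions appear, for another purpose, in \cite{AP}. The lower bound uses the chain and rotation arguments of \cite{NY,ASS,CDHS}, to which we add a hierarchy of long-range terms that neither oracle reveals.

Our results concern oracle complexity, and we report no experiments. The constant $\alpha_0(\tau)$ that we prove is far too small for practice. The two bounds also leave open the rate at which the optimal exponent approaches $2/7$.

Section~\ref{sec:pre} fixes the assumptions and Section~\ref{sec:method} describes the method. Section~\ref{sec:stages} analyzes its two stages, and Section~\ref{sec:complexity} gives the total complexity. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:other} treats other oracles. Auxiliary lemmas are proved in the appendix.

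\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. A point $y$ is \emph{$\epsilon$-optimal} if $f(y)-f^*\le\epsilon$, where $f^*$ is the optimal value.

\begin{assumption}\label{as:f}
The data of \eqref{eq:main} satisfy the following.
\begin{itemize}
\item $g$ is convex and twice continuously differentiable, and $\nabla^2g$ is $L_2$-Lipschitz.
\item $h$ is convex and $L'$-Lipschitz.
\item $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, where $x_0$ is the starting point.
\end{itemize}
\end{assumption}

We put $L_*=\|\nabla^2g(x^*)\|$. The constants $L_*$ and $L'$ will only appear inside a logarithm.

\begin{assumption}\label{as:oracle}
A gradient query at $x$ returns a vector $G(x)$, and a Hessian query returns a symmetric matrix $H(x)\succeq0$, such that
\begin{equation}\label{eq:oracle}
\|G(x)-\nabla g(x)\|\le\alpha\dist(0,\partial f(x)),\qquad \|H(x)-\nabla^2g(x)\|\le\delta .
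\end{equation}
The replies are otherwise arbitrary and may depend on the earlier queries.
\end{assumption}

For $h=0$ the first condition is \eqref{eq:rel}. The method knows $h$, $L_2$, $\delta$ and $R$, and it uses no values of $g$. We count oracle calls, and assume that the strongly convex subproblems built from their replies are solved exactly.

For $e\ge0$, the $e$-subdifferential of $f$ is
\[
\partial_ef(y)=\{v: f(x)\ge f(y)+\ip{v}{x-y}-e\ \text{ for all }x\}.
\]
We will repeatedly use the identity
\begin{equation}\label{eq:id}
\|(1-\theta)x+\theta x'\|^2=(1-\theta)\|x\|^2+\theta\|x'\|^2-\theta(1-\theta)\|x-x'\|^2 .
\end{equation}

\section{Overview of the RA-NPE Method}\label{sec:method}
\subsection{Approximate Solutions}
The method has two parameters, $q\in(0,1/16]$ and $\rho>0$. Throughout Sections~\ref{sec:method}--\ref{sec:complexity} we set
\begin{equation}\label{eq:par}
\sigma=q/2,\qquad\text{and assume}\qquad \alpha\le q/40 .
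\end{equation}
A \emph{task} is a triple $(\lambda,c,p)$, consisting of a stepsize $\lambda>0$, a center $c\in\R^d$ and a guess $p\in\R^d$. Its exact solution is the pair
\[
y^\circ=\argmin_y\Big\{f(y)+\frac{1}{2\lambda}\|y-c\|^2\Big\},\qquad u^\circ=\frac{c-y^\circ}{\lambda}\in\partial f(y^\circ).
\]
The vector $p$ is a guess for $u^\circ$. The \emph{size} of the task is $\Gamma=\|u^\circ\|+\|p\|+\rho$. It is used only in the analysis.

\begin{definition}\label{def:approx}
A pair $(y,u)$ is an approximate solution of the task $(\lambda,c,p)$ if there exist $e\ge0$ and $v\in\partial_ef(y)$ such that, with $z=(c-y)/\lambda$,
\begin{equation}\label{eq:approx}
\Err:=\|u-z\|^2+\frac{2e}{\lambda}+\|u-v\|^2\le\sigma^2\big(\|u\|^2+\|u-p\|^2+\rho^2\big).
\end{equation}
\end{definition}

The first two terms of $\Err$ form the usual error of a hybrid proximal extragradient step \cite{SS,MS}. The third term is there because the method knows $u$ but never learns $v$. The exact solution satisfies \eqref{eq:approx} with $\Err=0$.

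\begin{lemma}\label{lem:size}
Let $(y,u)$ be an approximate solution of a task of size $\Gamma$, and let $U=\|u\|+\|p\|+\rho$. Then $\Gamma/2\le U\le2\Gamma$ and $\|z\|\le4\Gamma$, and the right-hand side of \eqref{eq:approx} is at most $8\sigma^2\Gamma^2$.
\end{lemma}

\subsection{The Method}
Let $A_0=0$. For $t\ge1$ define $a_t>0$, $A_t$, $\theta_t$ and $\eta_t$ by
\begin{equation}\label{eq:weights}
A_t=A_{t-1}+a_t,\qquad a_t^2=q^2A_t(1+A_t),\qquad \theta_t=\frac{a_t}{A_t},\qquad \eta_t=\frac{a_t}{1+A_t}.
\end{equation}
The quadratic equation for $a_t$ has exactly one positive root. Let $n$ be the first index with $1+A_n\ge\sigma^{-2}$, and put $\bar n=\frac3q\ln\frac2q$. All these numbers depend on $q$ only.

\begin{lemma}\label{lem:weights}
We have $\theta_1=1$, $\theta_t\eta_t=q^2$, $q^2\le\eta_t\le q$ and $A_t\ge q^2t^2/4$. Moreover, $n\le\bar n$ and $A_n\le2\sigma^{-2}$.
\end{lemma}

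Algorithm~\ref{alg:solve} first tries to solve its task from a single Hessian, by Algorithm~\ref{alg:newton}. If that is not possible, it creates $n$ tasks with the smaller stepsize $q^2\lambda$. There is no search over $\lambda$. The \emph{RA-NPE method} sets $\rho=\epsilon/R$, calls $\Solve(R^2/\epsilon,x_0,0)$ and outputs the first component of the result.

\begin{algorithm}[!ht]
\caption{$\Solve(\lambda,c,p)$}\label{alg:solve}
\begin{algorithmic}
\STATE \textbf{Newton stage:} if $8\delta\lambda\le1$, run Algorithm~\ref{alg:newton}; if it succeeds, \textbf{return} its output.
\STATE \textbf{Acceleration stage:} set $y_0=c$ and $p_0=p$.
\FOR{$t=1,\dots,n$}
\STATE $c_t=(1-\theta_t)y_{t-1}+\theta_t\big(c-\lambda(1-\eta_t)p_{t-1}\big)$;
\STATE $(y_t,u_t)=\Solve(q^2\lambda,c_t,p_{t-1})$;
\STATE $p_t=(1-\eta_t)p_{t-1}+\eta_tu_t$;
\ENDFOR
\STATE \textbf{return} $(y,u)=\big(y_n,\ A_n^{-1}\sum_{t=1}^na_tu_t\big)$.
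\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{The Newton Stage for $(\lambda,c)$}\label{alg:newton}
\begin{algorithmic}
\STATE Let $r=1/(8L_2\lambda)$, with $r=\infty$ if $L_2=0$, and let $\mathcal B=\{y:\|y-c\|\le r\}$.
\STATE Query $H=H(c)$. Set $y^0=c$, $z^0=0$, $\nu^0=0$ and choose $s^0\in\partial h(c)$.
\FOR{$k=0,1,2,\dots$}
\STATE Query $G^k=G(y^k)$, and set $u^k=G^k+s^k$ and $\xi^k=u^k-(1+\nu^k)z^k$.
\IF{$\|\xi^k\|\le\frac\sigma2(\|u^k\|+\rho)$}
\STATE \textbf{stop}: succeed with output $(y^k,u^k)$ if $\nu^k=0$, and fail otherwise.
\ENDIF
\STATE $y^{k+1}=\argmin_{y\in\mathcal B}\big\{\ip{G^k}{y}+\frac12\ip{H(y-y^k)}{y-y^k}+h(y)+\frac1{2\lambda}\|y-c\|^2\big\}$.
\STATE Set $z^{k+1}=(c-y^{k+1})/\lambda$. Take $s^{k+1}\in\partial h(y^{k+1})$ and a multiplier $\nu^{k+1}\ge0$, which is zero if $\|y^{k+1}-c\|<r$, such that
\[
G^k+H(y^{k+1}-y^k)+s^{k+1}-(1+\nu^{k+1})z^{k+1}=0 .
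\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Two Stages}\label{sec:stages}
Assumptions~\ref{as:f} and~\ref{as:oracle} are in force in this section.

\subsection{The Newton Stage}
If $8\delta\lambda\le1$, then $\|\nabla^2g(x)-H\|\le\delta+L_2\|x-c\|\le1/(4\lambda)$ on $\mathcal B$. Hence
\begin{equation}\label{eq:model}
\|\nabla g(x')-\nabla g(x)-H(x'-x)\|\le\frac{\|x'-x\|}{4\lambda},\qquad x,x'\in\mathcal B .
\end{equation}

\begin{lemma}\label{lem:newton}
Let $(\lambda,c,p)$ be a task of size $\Gamma$ with $8\delta\lambda\le1$. Algorithm~\ref{alg:newton} stops after at most
\[
2+\log_2\max\Big\{1,\frac{4\|\nabla g(c)+s^0\|}{\sigma\rho}\Big\}
\]
gradient queries. If it succeeds, its output is an approximate solution. If it fails, then $r\le3\lambda\Gamma$, that is, $24L_2\lambda^2\Gamma\ge1$.
\end{lemma}

\subsection{The Acceleration Stage Preserves the Tolerance}
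We call a run of the acceleration stage \emph{valid} if every $(y_t,u_t)$ is an approximate solution of its task $(q^2\lambda,c_t,p_{t-1})$. It does not matter how these pairs were produced. For a sequence $X_1,\dots,X_n$ we write $\Avg[X_t]=A_n^{-1}\sum_{t=1}^na_tX_t$, and we put
\[
D_t=\|u_t-p_{t-1}\|^2 .
\]
The next result is the core of the paper.

\begin{proposition}\label{prop:closure}
The output $(y,u)$ of a valid run is an approximate solution of $(\lambda,c,p)$, with the same $\sigma$ and $\rho$. More precisely, for suitable $e$ and $v$,
\begin{equation}\label{eq:closure}
\Err+\tfrac14\Avg[\eta_tD_t]\le\sigma^2\big(\|u\|^2+\|u-p\|^2+\rho^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Replacing $f$ by $f(c+\lambda\,\cdot)/\lambda$, we may assume that $c=0$ and $\lambda=1$. Let $v_t\in\partial_{e_t}f(y_t)$ be given by Definition~\ref{def:approx}, and set
\[
b_t=u_t-v_t,\qquad z_t=\frac{c_t-y_t}{q^2},\qquad E_t=\|u_t-z_t\|^2+\frac{2e_t}{q^2},\qquad Z_t=\|z_t-p_{t-1}\|^2 .
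\]
Validity means that
\begin{equation}\label{eq:child}
E_t+\|b_t\|^2\le\sigma^2\big(\|u_t\|^2+D_t+\rho^2\big).
\end{equation}
Let $\bar u_t,\bar v_t,\bar b_t$ be the averages of the first $t$ vectors $u_i,v_i,b_i$ with weights $a_i$. Thus $\bar u_t=(1-\theta_t)\bar u_{t-1}+\theta_tu_t$, and likewise for the other two. Since $\theta_1=1$, barred quantities of index $0$ are always multiplied by zero; we set them to zero. Within one step we write $\theta,\eta$ for $\theta_t,\eta_t$.

\emph{Step 1: the averaged subgradient.} Let
\[
\mathsf e(x,v)=f(x)-\ip vx+\sup_{x'}\{\ip v{x'}-f(x')\}.
\]
This is the least $e$ for which $v\in\partial_ef(x)$, and it is convex in $v$. Put $\bar e_t=\mathsf e(y_t,\bar v_t)$, so that $\bar e_1\le e_1$. For $t\ge2$,
\begin{align*}
\mathsf e(y_t,\bar v_{t-1})&=\bar e_{t-1}+f(y_t)-f(y_{t-1})-\ip{\bar v_{t-1}}{y_t-y_{t-1}}\\
&\le\bar e_{t-1}+e_t+\ip{v_t-\bar v_{t-1}}{y_t-y_{t-1}} .
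\end{align*}
By convexity, for all $t\ge1$,
\begin{equation}\label{eq:ebar}
\bar e_t\le(1-\theta)\bar e_{t-1}+e_t+(1-\theta)\ip{v_t-\bar v_{t-1}}{y_t-y_{t-1}} .
\end{equation}

\emph{Step 2: one iteration.} Since $q^2=\theta\eta$, the definitions of $c_t$ and $z_t$ give
\begin{equation}\label{eq:w}
y_t=(1-\theta)y_{t-1}+\theta w_t,\qquad w_t:=-(1-\eta)p_{t-1}-\eta z_t .
\end{equation}
Define $P_t=2\bar e_t+2\ip{\bar u_t}{y_t}+\|y_t\|^2$. Substitute $v_t-\bar v_{t-1}=(u_t-\bar u_{t-1})-(b_t-\bar b_{t-1})$ in \eqref{eq:ebar}, and expand $\|y_t\|^2$ by \eqref{eq:id}. We obtain
\begin{align*}
P_t\le{}&(1-\theta)P_{t-1}+2e_t+2\theta\ip{u_t}{w_t}+\theta\|w_t\|^2\\
&-\theta(1-\theta)\big(2\ip{b_t-\bar b_{t-1}}{w_t-y_{t-1}}+\|w_t-y_{t-1}\|^2\big)\\
\le{}&(1-\theta)P_{t-1}+2e_t+\theta\big(\|u_t+w_t\|^2-\|u_t\|^2+(1-\theta)\|b_t-\bar b_{t-1}\|^2\big).
\end{align*}
Now $u_t+w_t=(1-\eta)(u_t-p_{t-1})+\eta(u_t-z_t)$, so \eqref{eq:id} gives
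\[
\|u_t+w_t\|^2=(1-\eta)D_t+\eta\|u_t-z_t\|^2-\eta(1-\eta)Z_t .
\]
Multiply by $A_t$, and use $A_t(1-\theta)=A_{t-1}$ and $A_t=a_t\eta/q^2$. Summing over $t$ yields
\begin{equation}\label{eq:P}
P_n\le\Avg\Big[\eta_tE_t-\eta_t(1-\eta_t)Z_t+(1-\eta_t)D_t-\|u_t\|^2+(1-\theta_t)\|b_t-\bar b_{t-1}\|^2\Big].
\end{equation}

\emph{Step 3: two variance identities.} Apply \eqref{eq:id} to the update of $\bar b_t$, multiply by $A_t$ and sum. This gives
\begin{equation}\label{eq:varb}
\Avg\big[(1-\theta_t)\|b_t-\bar b_{t-1}\|^2\big]=\Avg\big[\|b_t\|^2\big]-\|\bar b_n\|^2 .
\end{equation}
Do the same for the update of $p_t$, with the factor $1+A_t$. Then apply \eqref{eq:id} once more to $p_n=(p+A_nu)/(1+A_n)$. This gives
\begin{equation}\label{eq:varu}
\Avg\big[(1-\eta_t)D_t\big]=\Avg\big[\|u_t\|^2\big]-\|u\|^2+\frac{\|u-p\|^2}{1+A_n}.
\end{equation}
Choose $v=\bar v_n$ and $e=\bar e_n$. As $z=-y_n$, we have $\Err=P_n+\|u\|^2+\|\bar b_n\|^2$. By \eqref{eq:P}--\eqref{eq:varu},
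\begin{equation}\label{eq:Ebound}
\Err\le\frac{\|u-p\|^2}{1+A_n}+\Avg\Big[\|b_t\|^2+\eta_tE_t-\eta_t(1-\eta_t)Z_t\Big].
\end{equation}
Note that $\|b_t\|^2$ has coefficient exactly one here.

\emph{Step 4: closing the estimate.} By \eqref{eq:varu}, $\Avg[\|u_t\|^2]\le\|u\|^2+\Avg[D_t]$. Insert this and \eqref{eq:child} in \eqref{eq:Ebound}, and recall that $1+A_n\ge\sigma^{-2}$:
\[
\Err\le\sigma^2\big(\|u\|^2+\|u-p\|^2+\rho^2\big)+\Avg\big[2\sigma^2D_t-(1-\eta_t)(E_t+\eta_tZ_t)\big].
\]
Young's inequality gives $D_t\le(1+1/\eta_t)(E_t+\eta_tZ_t)$. As $\eta_t\le1/16$, it follows that $(1-\eta_t)(E_t+\eta_tZ_t)\ge\frac34\eta_tD_t$. Finally $2\sigma^2=q^2/2\le\eta_t/2$, and \eqref{eq:closure} follows.
\end{proof}

\subsection{The Sizes of the New Tasks}
The extra term in \eqref{eq:closure} bounds the sizes of the tasks that the stage creates. This bound is the source of the exponent $2/7$.

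\begin{lemma}\label{lem:children}
Consider a valid run for a task of size $\Gamma$, and let $\Gamma_t$ be the size of $(q^2\lambda,c_t,p_{t-1})$. Then
\begin{equation}\label{eq:children}
\Big(\sum_{t=1}^nt^2\Gamma_t^2\Big)^{1/2}\le68\,\bar n^2\,\Gamma ,
\end{equation}
and $\|c_t-x^*\|+q^2\lambda\Gamma_t\le340\,\bar n^2\,(\|c-x^*\|+\lambda\Gamma)$ for every $t$.
\end{lemma}

\section{Complexity Analysis of the RA-NPE Method}\label{sec:complexity}
\subsection{Termination of the Recursion}
Fix $\tau\in(0,1/5]$ and choose $q\in(0,1/16]$ such that
\begin{equation}\label{eq:q}
60\,q^{2\tau}\ln(2/q)\le1 .
\end{equation}
This is possible with $\ln(1/q)=O(\tau^{-1}\ln\tau^{-1})$. We set $\alpha_0(\tau)=q/40$. The \emph{difficulty} of a task is
\[
\Psi=(8\delta\lambda)^{1/2+\tau}+(24L_2\lambda^2\Gamma)^{2/7+\tau}.
\]
By Lemma~\ref{lem:newton}, only tasks with $\Psi\ge1$ reach the acceleration stage.

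\begin{lemma}\label{lem:halve}
In a valid run, the difficulties $\Psi_t$ of the new tasks satisfy $\sum_{t=1}^n\Psi_t\le\Psi/2$.
\end{lemma}

\begin{proposition}\label{prop:count}
On a task of difficulty $\Psi$, Algorithm~\ref{alg:solve} terminates and returns an approximate solution. It executes at most $2\Psi$ acceleration stages in total. If $\Psi<2^j$ for an integer $j\ge0$, the recursion has depth at most $j$.
\end{proposition}

\begin{proof}
We use induction on $j$. If the Newton stage succeeds, the claim follows from Lemma~\ref{lem:newton}. This covers $j=0$. Otherwise $\Psi\ge1$.

Suppose that the first $t-1$ recursive calls have returned approximate solutions. They determine the $t$-th task. Imagine completing the run by answering this task and all later ones with exact solutions. The completed run is valid, so Lemma~\ref{lem:halve} gives $\Psi_t\le\Psi/2<2^{j-1}$. By the induction hypothesis, the actual $t$-th call terminates with an approximate solution, at depth at most $j-1$.

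Hence the actual run is finite and valid, and Proposition~\ref{prop:closure} applies to it. By Lemma~\ref{lem:halve}, the number of acceleration stages is at most $1+2\sum_t\Psi_t\le1+\Psi\le2\Psi$.
\end{proof}

\subsection{Total Complexity}
\begin{theorem}\label{thm:upper}
Let $\tau\in(0,1/5]$ and $\epsilon>0$, and suppose that Assumptions~\ref{as:f} and~\ref{as:oracle} hold with $\alpha\le\alpha_0(\tau)$. The RA-NPE method returns an $\epsilon$-optimal point after at most
\[
N=1+2\bar n\Big[\Big(\frac{8\delta R^2}{\epsilon}\Big)^{1/2+\tau}+\Big(\frac{48L_2R^3}{\epsilon}\Big)^{2/7+\tau}\Big]
\]
Hessian queries and
\[
O\Big(N\log\Big(2+\frac{L'R+(L_*+\delta)R^2+L_2R^3}{\epsilon}\Big)\Big)
\]
gradient queries. The number $\bar n$ and the hidden constant depend only on $q$, hence only on $\tau$.
\end{theorem}

\begin{proof}
The initial task has $\lambda=R^2/\epsilon$, $p=0$ and $\rho=R/\lambda$. The proximal map is firmly nonexpansive and fixes $x^*$, so $\|u^\circ\|\le R/\lambda$ and $\Gamma\le2R/\lambda$. By Proposition~\ref{prop:count} the method returns an approximate solution $(y,u)$. Using $y=x_0-\lambda z$, we get
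\begin{align*}
f(y)-f^*&\le\ip v{x_0-x^*}-\lambda\ip vz+e\\
&\le R\|v\|-\frac\lambda2\|v\|^2+\frac\lambda2\|v-z\|^2+e\le\frac{R^2}{2\lambda}+\lambda\Err .
\end{align*}
Lemma~\ref{lem:size} gives $\Err\le32\sigma^2R^2/\lambda^2\le R^2/(32\lambda^2)$. Thus $f(y)-f^*\le R^2/\lambda=\epsilon$.

Let $\Psi$ be the difficulty of the initial task. It is at most the bracket in the definition of $N$. There are at most $1+2n\Psi\le N$ tasks, and each uses at most one Hessian.

The depth is at most $j=1+\log_2\max\{1,\Psi\}$. By Lemma~\ref{lem:children}, every center $c$ lies within $\Xi=3R(340\bar n^2)^j$ of $x^*$. Since $-\nabla g(x^*)\in\partial h(x^*)$,
\[
\|\nabla g(c)+s^0\|\le2L'+L_*\Xi+L_2\Xi^2/2 .
\]
Lemma~\ref{lem:newton} with $\rho=\epsilon/R$ now bounds the number of gradients per task by the stated logarithm.
\end{proof}

\section{A Lower Bound with Exact Hessians}\label{sec:lower}
We now show that the exponent must depend on $\alpha$. Here $h=0$ and $x_0=0$. A query at $x$ returns the exact matrix $\nabla^2g(x)$ and a vector $G(x)$ satisfying \eqref{eq:rel}. The method may choose its queries and its output anywhere in $\R^d$.

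\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in(0,1)$, $L_2,R>0$, $N\ge(128/\alpha)^8$ and $d\ge32(N+1)$. For every deterministic method that makes $N$ queries, there are a function $g$ satisfying Assumption~\ref{as:f} with $L_*=0$, and admissible replies, for which the output $y$ satisfies
\[
g(y)-g(x^*)\ge c_0\,L_2R^3\,N^{-7/2+2^{-17}\alpha^2}.
\]
\end{theorem}

We start from a chain, in which each query uncovers one coordinate, and add terms that join distant coordinates. These terms raise the error by a power of $N$. Their effect on uncovered coordinates may be reported, while their effect on the others fits inside the relative error. They are shaped so that their Hessians vanish at all queries. The notation of this section is independent of Sections~\ref{sec:method}--\ref{sec:complexity}.

\subsection{The Construction}
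Let $\mu=(\alpha/128)^2$ and $\nu=(1+\mu)^2-1\le3\mu$. Let $J$ be the least integer with $K:=16^J\ge N+1$. The assumption on $N$ gives $\mu2^J\ge1$.

Consider the nodes $0,1,\dots,K$. A \emph{link} is an interval $I=[i-1,i]$, and has weight $\kappa_I=1$. For $0\le j\le J$, divide $[0,K]$ into $2^{J-j}$ consecutive intervals of length $\ell_j=8^J2^j$. These are the \emph{blocks of level $j$}, and they have weight $\kappa_I=\kappa_j:=\nu(1+\nu)^j$. Note that
\begin{equation}\label{eq:cap}
1+\sum_{i<j}\kappa_i=(1+\nu)^j=\kappa_j/\nu .
\end{equation}

Put $m_j=\ell_j(1+\mu)^j$ and $M_j=2\mu m_j$, so that $M_j\ge4^J$. Each node $i\ge1$ receives a mass $\omega_i$. For $0\le j<J$, the midpoint of a block of level $j+1$ has mass $M_j$. Node $K$ has mass $M_J$, and all other nodes have mass $1$. Every nonzero endpoint of a block of level $j$ then has mass at least $M_j$. Since $m_{j+1}=2m_j+M_j$, the interior nodes of such a block have total mass at most $m_j$.

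For $x\in\R^K$ let $\zeta_0=2K$ and $\zeta_i=x_i/\sqrt{\omega_i}$. The \emph{slope} of an interval $I=[a,b]$ is $s_I=(\zeta_a-\zeta_b)/|I|$. A \emph{ramp} is a nondecreasing $C^1$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi$ be the ramp that equals $3s^2-2s^3$ on $[0,1]$. Given a ramp $\chi_I$ for each link and block, define
\begin{equation}\label{eq:hard}
g(x)=\sum_I\kappa_I\,|I|\int_0^{s_I}\chi_I(s)\,ds .
\end{equation}
Let $\bar g$ denote the case in which every $\chi_I$ equals $\chi$. We call $g$ \emph{regular} if $\chi_I=\chi$ on links, and on each block
\begin{equation}\label{eq:regular}
\sup|\chi_I-\chi|\le2^{-J}\qquad\text{and}\qquad\chi_I'\text{ is }(24\cdot2^{9J})\text{-Lipschitz}.
\end{equation}

\begin{lemma}\label{lem:ramp}
For every set of at most $N$ real numbers there is a ramp that satisfies \eqref{eq:regular} and whose derivative vanishes on the set.
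\end{lemma}

\begin{lemma}\label{lem:regular}
A regular $g$ is convex and has a $50$-Lipschitz Hessian. It has a minimizer $x^*$ with $\nabla^2g(x^*)=0$ and $\|x^*\|\le R_0:=(8K^3(1+\mu)^J)^{1/2}$. If $x_K=0$, then $g(x)-g(x^*)\ge K(1+\mu)^{2J}$.
\end{lemma}

\subsection{Truncated Gradients Are Admissible}
\begin{proposition}\label{prop:trunc}
Let $1\le k\le K-1$ and suppose that $x_i=0$ for all $i\ge k$. Let $G$ be obtained from $\nabla\bar g(x)$ by setting the coordinates $i>k$ to zero. Then $\|G-\nabla g(x)\|\le\alpha\|\nabla g(x)\|$ for every regular $g$.
\end{proposition}

\begin{proof}
Put $F_I=\kappa_I\chi(s_I)\ge0$. For $i\ge1$,
\begin{equation}\label{eq:force}
\sqrt{\omega_i}\,\partial_i\bar g(x)=\sum_{I\text{ starts at }i}F_I-\sum_{I\text{ ends at }i}F_I .
\end{equation}
Let $B_j$ be the block of level $j$ that contains the link $[k,k+1]$. Write $F_j=F_{B_j}$ and $\phi_j=F_j/\sqrt{m_j}$, and let $\phi=(\phi_0,\dots,\phi_J)$. We shall use that $m_i/m_j\le2^{i-j}$ for $i\le j$, and that convolution with $(2^{-l/2})_{l\ge0}$ has norm at most $7/2$ on $\ell_2$.

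\emph{Step 1: $\phi$ is small.} Fix $j$. For a link $I\subset B_j$, let $T(I)$ be the sum of $F_I$ and of $F_B$ over all blocks $B\supset I$ of level below $j$. No block of level $j$ or more has an endpoint at an interior node $i$ of $B_j$. So by \eqref{eq:force},
\[
T([i,i+1])-T([i-1,i])=\sqrt{\omega_i}\,\partial_i\bar g(x).
\]
The slope of a block is the mean of the slopes of its two halves, or of its links at level $0$. We can therefore descend from $B_j$ to a link $I$ through intervals whose slopes are all at least $s_{B_j}$. By \eqref{eq:cap}, this link has $T(I)\ge F_j/\nu$. On the other hand, $[k,k+1]$ has slope zero, so $T([k,k+1])=\sum_{i<j}F_i$.

Let $\gamma_i$ be the norm of $\nabla\bar g(x)$ restricted to the nodes that are interior to $B_i$ but not to $B_{i-1}$; for $i=0$ take all interior nodes of $B_0$. These sets are disjoint, and the $i$-th has mass at most $m_i$. Sum the differences of $T$ between the two links and apply the Cauchy--Schwarz inequality on each set:
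\[
\frac{F_j}{\nu}\le\sum_{i<j}F_i+\sum_{i\le j}\sqrt{m_i}\,\gamma_i,\qquad\text{so}\qquad
\phi_j\le\nu\sum_{i\le j}2^{(i-j)/2}(\phi_i+\gamma_i).
\]
Thus $\|\phi\|\le\frac72\nu(\|\phi\|+\|\nabla\bar g(x)\|)$. As $\nu\le1/30$,
\begin{equation}\label{eq:hardy}
\|\phi\|\le4\nu\|\nabla\bar g(x)\|\le12\mu\|\nabla\bar g(x)\| .
\end{equation}

\emph{Step 2: the discarded coordinates.} Intervals that start at $k$ or later have slope zero. So a coordinate $i>k$ of $\nabla\bar g(x)$ receives contributions only from those $B_j$ that end at $i$. If $j$ is the largest such level, then $\omega_i\ge M_j$ and
\[
|\partial_i\bar g(x)|\le M_j^{-1/2}\sum_{l\le j}F_l\le(2\mu)^{-1/2}\sum_{l\le j}2^{(l-j)/2}\phi_l .
\]
Different nodes give different $j$. Hence $\|G-\nabla\bar g(x)\|\le\frac72(2\mu)^{-1/2}\|\phi\|$.

\emph{Step 3: from $\bar g$ to $g$.} The linear part of the map that sends $x$ to the differences $\zeta_a-\zeta_b$ over the blocks $[a,b]$ of level $j$ has norm at most $2M_j^{-1/2}$. Also $\kappa_jM_j^{-1/2}\le2^{(J-j)/2}\kappa_JM_J^{-1/2}$, because $1+\nu\ge\sqrt{1+\mu}$. By \eqref{eq:regular},
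\[
\|\nabla g(x)-\nabla\bar g(x)\|\le\sum_{j=0}^J2M_j^{-1/2}\,\kappa_j\,2^{-J}\,2^{(J-j)/2}\le4\kappa_JM_J^{-1/2}=4(2\mu)^{-1/2}\phi_J .
\]
The last equality holds because $B_J=[0,K]$ has slope $2$, so that $F_J=\kappa_J$.

By \eqref{eq:hardy}, the bounds of Steps 2 and 3 add up to at most $64\sqrt\mu\,\|\nabla\bar g(x)\|=\frac\alpha2\|\nabla\bar g(x)\|$. In particular $\|\nabla\bar g(x)\|\le2\|\nabla g(x)\|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling we may take $L_2=50$ and $R=R_0$. We build a matrix $V\in\R^{d\times K}$ with orthonormal columns, and use the objective $y\mapsto g(V^Ty)$.

When the method makes its $k$-th query $y_k$, choose column $k$ orthogonal to the earlier columns and to $y_1,\dots,y_k$. Treat the output as $y_{N+1}$, and choose all remaining columns orthogonal to $y_1,\dots,y_{N+1}$. This is possible because $d\ge2K$. The vector $x=V^Ty_k$ then has $x_i=0$ for all $i\ge k$.

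For $k\le N$, answer with $VG$ and $VSV^T$. Here $G$ is as in Proposition~\ref{prop:trunc}, and $S$ is the Hessian at $x$ of the sum of the link terms of \eqref{eq:hard}. Since $\chi'(0)=0$, both $G$ and $S$ are supported on the first $k$ coordinates. So the reply depends only on the columns already chosen, and it does not depend on the ramps of the blocks.

After the run, use Lemma~\ref{lem:ramp} to give each block $I$ a ramp whose derivative vanishes at the $N$ values that $s_I$ took at the queries. The resulting $g$ is regular. At each query the block terms have zero Hessian, so every Hessian reply was exact. Every gradient reply was admissible by Proposition~\ref{prop:trunc}.

The output has $x_K=0$. By Lemma~\ref{lem:regular}, its error divided by $50R_0^3$ is at least an absolute constant times
\[
K^{-7/2}(1+\mu)^{J/2}\ge K^{-7/2+\mu/8},
\]
where we used $\log_2(1+\mu)\ge\mu$. Finally, $K\le32N$ and $\mu/8=2^{-17}\alpha^2$.
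\end{proof}

The two theorems can be compared on the class of problems with $h=0$, $\delta=0$ and $L_*\le L_2R$, in all dimensions. Let $\beta^*(\alpha)$ be the infimum of all $\beta$ for which some deterministic method finds an $\epsilon$-optimal point on this class with $O(1+(L_2R^3/\epsilon)^\beta)$ queries.

\begin{corollary}
We have $\beta^*(\alpha)\ge\frac27+2^{-21}\alpha^2$ for all $\alpha\in(0,1)$. As $\alpha\to0$,
\[
\beta^*(\alpha)\le\frac27+O\Big(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\Big).
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:lower} and $1/(7/2-s)\ge2/7+4s/49$. For the second, apply Theorem~\ref{thm:upper} with $q=40\alpha$ and with the $\tau$ that gives equality in \eqref{eq:q}.
\end{proof}

\section{Other Oracles}\label{sec:other}
The acceleration stage uses only the convexity of $f$. Other orders of smoothness can therefore be handled by changing the Newton stage. Below, $h$, $x^*$ and $R$ are as in Assumption~\ref{as:f}, $g$ is convex, and gradients satisfy \eqref{eq:oracle}.

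\begin{corollary}
Let $\nabla g$ be $L_1$-Lipschitz, let $\tau\in(0,1/5]$ and let $\alpha\le\alpha_0(\tau)$. An $\epsilon$-optimal point can be found without Hessians, using
\[
O_\tau\Big(\big(1+L_1R^2/\epsilon\big)^{1/2+\tau}\log\big(2+(L'R+L_1R^2)/\epsilon\big)\Big)
\]
gradient queries. If also $h=0$ and $g$ is strongly convex with known modulus $L_1/\kappa$, then $O_\tau(\kappa^{1/2+\tau}\log(2\kappa))$ queries halve the bound $R$ on the distance to $x^*$.
\end{corollary}

\begin{proof}
Run the method with $H=0$, $\delta=L_1$ and $L_2=0$. Then \eqref{eq:model} holds, and $\|\nabla g(c)+s^0\|\le2L'+L_1\|c-x^*\|$. These are the only smoothness properties used in the proof of Theorem~\ref{thm:upper}. For the second claim take $\epsilon=L_1R^2/(8\kappa)$.
\end{proof}

\begin{corollary}
Let $m\ge2$. Suppose that $D^mg$ is $L_m$-Lipschitz and that the derivatives of orders $2,\dots,m$ are available exactly. For every $\tau>0$ there is $\alpha_0(m,\tau)>0$ such that, if $\alpha\le\alpha_0(m,\tau)$, an $\epsilon$-optimal point can be found with
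\[
\tilde O\big(1+(L_mR^{m+1}/\epsilon)^{2/(3m+1)+\tau}\big)
\]
queries. Here $\tilde O$ hides a constant depending on $m$ and $\tau$, and one logarithm of $1/\epsilon$, $R$, $L'$, $L_m$ and the norms of these derivatives at $x^*$.
\end{corollary}

\begin{proof}
Take $\delta=0$, define $r$ by $8\lambda L_mr^{m-1}=1$, and let
\[
\varphi(y)=\sum_{i=2}^m\frac1{i!}D^ig(c)[y-c]^i+\frac{\|y-c\|^2}{16\lambda}.
\]
By Taylor's theorem, $\varphi$ is convex on $\mathcal B$ and $\|\nabla^2g-\nabla^2\varphi\|\le1/(4\lambda)$ there. In Algorithm~\ref{alg:newton}, replace the quadratic term in $H$ by $\varphi(y)-\ip{\nabla\varphi(y^k)}{y}$. The proof of Lemma~\ref{lem:newton} applies with $\nabla\varphi(y^{k+1})-\nabla\varphi(y^k)$ in place of $H(y^{k+1}-y^k)$, and failure again implies $r\le3\lambda\Gamma$.

Put $\beta=2/(3m+1)+\tau$ and $\gamma=(m-1)\beta$. Decreasing $\tau$, we may assume that $\gamma<2/3$. Use the difficulty $\Psi=(8\lambda L_m(3\lambda\Gamma)^{m-1})^\beta$. H\"older's inequality and \eqref{eq:children} give
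\[
\sum_t\Gamma_t^\gamma\le\Big(\sum_tt^2\Gamma_t^2\Big)^{\gamma/2}\Big(\sum_tt^{-2\gamma/(2-\gamma)}\Big)^{1-\gamma/2}\le C\,\bar n^{1+\gamma/2}\,\Gamma^\gamma,
\]
where $C$ depends only on $\gamma$. Hence
\[
\sum_t\Psi_t\le C\,(q\bar n)^{1+\gamma/2}\,q^{(3m+1)\tau/2}\,\Psi,
\]
which is at most $\Psi/2$ for small $q$. The proofs of Proposition~\ref{prop:count} and Theorem~\ref{thm:upper} now apply, with $\|\nabla g(c)\|$ bounded by Taylor's theorem at $x^*$.
\end{proof}

\appendix
\section{Proofs of the Technical Lemmas}

\subsection*{Proof of Lemma~\ref{lem:size}}
Adding the subgradient inequalities for $v$ and $u^\circ$ gives $\ip{v-u^\circ}{y-y^\circ}\ge-e$. As $y-y^\circ=-\lambda(z-u^\circ)$, this reads
\begin{equation}\label{eq:mono}
\ip{v-u^\circ}{z-u^\circ}\le e/\lambda .
\end{equation}
With $w=(v+z)/2$ we get
\[
\|w-u^\circ\|^2=\ip{v-u^\circ}{z-u^\circ}+\tfrac14\|v-z\|^2\le\Err/2,\qquad\|u-w\|^2\le\Err/2 .
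\]
The right-hand side of \eqref{eq:approx} is at most $2\sigma^2U^2$. Hence
\[
|U-\Gamma|\le\|u-u^\circ\|\le\sqrt{2\Err}\le2\sigma U\le U/16 .
\]
This gives $\Gamma/2\le U\le2\Gamma$, and so $2\sigma^2U^2\le8\sigma^2\Gamma^2$. Finally $\|z\|\le\|u\|+\sqrt{\Err}\le2U\le4\Gamma$. \qed

\subsection*{Proof of Lemma~\ref{lem:weights}}
By \eqref{eq:weights}, $\theta_1=1$, $\theta_t\eta_t=q^2$ and $\eta_t\le\theta_t\le1$. Thus $q^2\le\eta_t\le q\le\theta_t$. Next,
\[
\sqrt{A_t}-\sqrt{A_{t-1}}\ge\frac{a_t}{2\sqrt{A_t}}\ge\frac q2,
\]
so $A_t\ge q^2t^2/4$. In particular $A_t\ge1$ for $t=\lceil2/q\rceil$. Each further step multiplies $A_t$ by $(1-\theta_{t+1})^{-1}\ge\exp(q)$. Since $\sigma^{-2}=(2/q)^2$ and $q\le1/16$,
\[
n\le\frac2q+\frac2q\ln\frac2q+2\le\bar n .
\]
Finally $1+A_n=(1+A_{n-1})/(1-\eta_n)\le2\sigma^{-2}$. \qed

\subsection*{Proof of Lemma~\ref{lem:newton}}
Let $v^k=\nabla g(y^k)+s^k\in\partial f(y^k)$. By \eqref{eq:oracle}, $\|u^k-v^k\|\le\alpha\|v^k\|$. As $\alpha\le\sigma/20$,
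\begin{equation}\label{eq:noise}
\|G^k-\nabla g(y^k)\|=\|u^k-v^k\|\le\frac\sigma{16}\|u^k\| .
\end{equation}
Let $\psi$ be the sum of $h$, the function $\|\cdot-c\|^2/(2\lambda)$ and the indicator function of $\mathcal B$. It is $1/\lambda$-strongly convex, and $\pi^k:=s^k-(1+\nu^k)z^k$ belongs to $\partial\psi(y^k)$. With $\Delta=y^{k+1}-y^k$, the optimality condition in Algorithm~\ref{alg:newton} gives
\[
-\xi^k=H\Delta+\pi^{k+1}-\pi^k,\qquad\xi^{k+1}=G^{k+1}-G^k-H\Delta .
\]
Taking the inner product of the first equation with $\Delta$ shows that $\|\Delta\|\le\lambda\|\xi^k\|$.

Suppose that the stopping test fails at both $k$ and $k+1$. By \eqref{eq:noise}, the two gradient errors are at most $\|\xi^k\|/8$ and $\|\xi^{k+1}\|/8$. The second equation and \eqref{eq:model} then give
\[
\|\xi^{k+1}\|\le\tfrac14\|\xi^k\|+\tfrac18\|\xi^k\|+\tfrac18\|\xi^{k+1}\|,\qquad\text{so}\qquad\|\xi^{k+1}\|\le\tfrac12\|\xi^k\| .
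\]
A failed test requires $\|\xi^k\|>\sigma\rho/2$, and $\|\xi^0\|=\|u^0\|\le2\|v^0\|$. This proves the query bound.

Consider the last iterate and drop the superscripts. If $\nu=0$, then $\xi=u-z$. With $e=0$, the stopping test and \eqref{eq:noise} give
\[
\Err\le\frac{\sigma^2}2(\|u\|^2+\rho^2)+\frac{\sigma^2}{256}\|u\|^2,
\]
which implies \eqref{eq:approx}.

If $\nu>0$, then $\|z\|=r/\lambda$, and we must show that $\|z\|\le3\Gamma$. This is clear if $\|z\|\le\rho$. Otherwise put $w=(1+\nu)z$, so that $\rho\le\|w\|$. The stopping test gives $\|u\|\le2\|w\|$. Together with \eqref{eq:noise} it then gives $\|v-w\|\le\|w\|/4$. Inequality \eqref{eq:mono} holds with $e=0$, since $v\in\partial f(y)$. Therefore
\[
\tfrac34\|w\|\|z\|\le\ip vz\le\|u^\circ\|(\|v\|+\|z\|)\le\tfrac94\|u^\circ\|\|w\|,
\]
and $\|z\|\le3\|u^\circ\|\le3\Gamma$. \qed

\subsection*{Proof of Lemma~\ref{lem:children}}
We have $a_t\eta_t=q^2A_t$ and $A_n\sigma^2\le2$. So \eqref{eq:closure} and Lemma~\ref{lem:size} give
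\[
q^2\sum_tA_tD_t\le32A_n\sigma^2\Gamma^2\le64\Gamma^2 .
\]
Since $A_t\ge q^2t^2/4$, it follows that $\sum_tt^2D_t\le256q^{-4}\Gamma^2$. Since $\eta_t^2\le q^2A_t$, it also follows that
\[
\|p_t-p\|\le\sum_{i\le t}\eta_i\sqrt{D_i}\le8\sqrt n\,\Gamma .
\]
Apply Lemma~\ref{lem:size} to the $t$-th task:
\[
\Gamma_t\le2(\|u_t\|+\|p_{t-1}\|+\rho)\le2\sqrt{D_t}+4\|p_{t-1}\|+2\rho\le2\sqrt{D_t}+36\sqrt n\,\Gamma .
\]
By Minkowski's inequality, the left-hand side of \eqref{eq:children} is at most $(32q^{-2}+36n^2)\Gamma\le68\bar n^2\Gamma$.

Let $z_t=(c_t-y_t)/(q^2\lambda)$. By \eqref{eq:w} and induction, $y_t-c$ and $c_t-c$ are convex combinations of $0$ and the vectors $-\lambda p_{i-1}$ and $-\lambda z_i$. By Lemma~\ref{lem:size} these vectors have norm at most $4\lambda\Gamma_i$. Since $\Gamma_i\le68\bar n^2\Gamma$ for all $i$, we get $\|c_t-c\|+q^2\lambda\Gamma_t\le340\bar n^2\lambda\Gamma$, which gives the second claim. \qed

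\subsection*{Proof of Lemma~\ref{lem:halve}}
Condition \eqref{eq:q} says that $\vartheta:=\bar n\,q^{1+2\tau}\le1/20$. The first terms of the $\Psi_t$ sum to at most $\vartheta$ times the first term of $\Psi$.

For the second terms let $\beta=2/7+\tau\le1/2$. By H\"older's inequality and \eqref{eq:children},
\[
\sum_t\Gamma_t^{1/2}\le\Big(\sum_tt^2\Gamma_t^2\Big)^{1/4}\Big(\sum_tt^{-2/3}\Big)^{3/4}\le19\,\bar n^{5/4}\,\Gamma^{1/2}.
\]
By concavity,
\[
\sum_t\Gamma_t^\beta\le n^{1-2\beta}\Big(\sum_t\Gamma_t^{1/2}\Big)^{2\beta}\le19\,\bar n^{1+\beta/2}\,\Gamma^\beta .
\]
The squared stepsize is multiplied by $q^4$. So the second terms sum to at most the second term of $\Psi$ times
\[
19\,\bar n^{1+\beta/2}q^{4\beta}=19\,(q\bar n)^{1+\beta/2}q^{7\tau/2}\le19\,\vartheta^{5/4}<\tfrac12,
\]
where we used $q\bar n\ge1$. \qed

\subsection*{Proof of Lemma~\ref{lem:ramp}}
The function $\chi'$ is bounded by $3/2$ and is $6$-Lipschitz. Divide $[0,1]$ into $2^{J+1}$ equal cells. On each cell $\chi$ increases by at most $2^{-J}$. As $N+1\le K$, each cell contains an open interval of length $w=2^{-J-1}/K$ that misses the given set.

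Let the new ramp agree with $\chi$ at the ends of every cell. Inside a cell, let it be constant on either side of the chosen interval, and a shifted and rescaled copy of $\chi$ on that interval. It differs from $\chi$ by at most $2^{-J}$, and its derivative vanishes on the given set. The derivative has Lipschitz constant at most $6\cdot2^{-J}/w^2=24\cdot2^{9J}$. \qed

\subsection*{Proof of Lemma~\ref{lem:regular}}
Each term of \eqref{eq:hard} is convex and nonnegative. Consider one family of intervals: either all links, or all blocks of one level. Let $\ell$ be their length and $\kappa$ their weight. Let $M$ be a lower bound on the masses of their nonzero endpoints, and let $\Lambda$ be a Lipschitz constant of the $\chi_I'$.

The linear part $D$ of $x\mapsto(\zeta_a-\zeta_b)_{[a,b]}$ has norm at most $2M^{-1/2}$, and the family contributes $D^T\operatorname{diag}(\kappa\chi_I'(s_I)/\ell)D$ to the Hessian. This contribution has Lipschitz constant at most $8M^{-3/2}\kappa\Lambda/\ell^2$. For the links this equals $48$. For level $j$ we use $M=4^J$ and $\kappa_j\le\nu2^j$, and obtain at most
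\[
8\cdot8^{-J}\cdot\nu2^j\cdot24\cdot2^{9J}\cdot64^{-J}4^{-j}=192\,\nu\,2^{-j}.
\]
The total is at most $48+384\nu\le50$.

Let $x^*$ be the point with $\zeta_i=2K$ for all $i$. All slopes vanish there, so $g(x^*)=0$ and $\nabla^2g(x^*)=0$. Moreover
\[
\|x^*\|^2=4K^2\sum_i\omega_i\le4K^2(m_J+M_J)\le8K^3(1+\mu)^J .
\]
Finally, let $x_K=0$. Every ramp satisfies $\int_0^s\chi_I\ge s-1$, and in each family $\sum_I|I|(s_I-1)=2K-K=K$. By \eqref{eq:cap},
\[
g(x)\ge K\Big(1+\sum_{j=0}^J\kappa_j\Big)=K(1+\nu)^{J+1}\ge K(1+\mu)^{2J}.
\]
\qed

\end{document}
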